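\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Sampling, Transmission and Information Freshness:\\ A Short Proof That Three Threshold Policies Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimizing the average age of information over a slotted i.i.d.\ erasure channel with instantaneous feedback, subject to separate budgets on the expected average sampling and transmission rates. Banerjee and Ulukus proved that it is optimal to choose at random, once, among at most three $(W,R)$ policies, where $W$ is a threshold on the age of the monitor and $R$ is a threshold on the age of the stored packet. They also proved that the minimum age is the value of a linear program (LP) over such policies. We give a short and self-contained proof of this theorem for every positive success probability and all positive budgets. The converse follows from one explicit potential function, which is the sum of a function of the age of the monitor and a function of the age of the packet. The optimal mixture is obtained by rounding two real thresholds with one uniform random variable. The proof needs no discounted problem, value iteration, LP duality theorem or limit of truncated LPs. It also gives the three policies, their probabilities, the Lagrange multipliers and the minimum age explicitly.
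\end{abstract}

\section{Introduction}
A remote monitor is useful only if what it knows is recent, and the age of information is the usual measure of this \cite{survey}. Keeping the age small requires taking samples and transmitting them, and these two operations may have different budgets. When a transmission fails, the sender can then wait, send the same packet again, or pay for a new one. We consider this problem for a slotted erasure channel with instantaneous feedback, in the formulation of Banerjee and Ulukus \cite{BU}.

With one budget, optimal policies mix neighboring thresholds. This was shown for a sampling budget under random delay in \cite{SunCyr}, for a sampling budget over the erasure channel in \cite{equidistant}, and for a transmission budget in \cite{ceran}. Gong, Zhu, Chen and Ma \cite{gong} put a price on both operations. They proved the optimality of a policy that waits until the age of the monitor reaches $W$, and then transmits in every slot, replacing the packet whenever its age reaches $R$. They also showed that one can take $R\leq W$, and computed the averages of these policies. Their proof studies the discounted value function by induction and then lets the discount factor tend to one.

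The main theorem of \cite{BU}, Theorem~9 there, settles the problem with two budgets: an LP over mixtures of $(W,R)$ policies has an optimal solution supported on at most three policies, and this mixture is optimal among all causal policies. The proof has two stages. The first establishes the threshold structure of the Lagrangian-relaxed problem through eleven lemmas and five theorems on the discounted and average-cost problems \cite[Appendices~C--I]{BU}. The second truncates the LP, applies finite-dimensional duality, and passes to the limit in both the primal and the dual solutions \cite[Appendix~K]{BU}. The sequel \cite{BUdelay} treats delayed feedback and optimizes within a class of threshold policies. We know of no other proof of the theorem.

We replace both stages with direct computations. For the first, we write down a potential function and check that the Bellman inequality has a nonnegative slack, which vanishes along the relevant $(W,R)$ policies (Lemma~\ref{lem:potential}). The proofs in \cite{gong,BU} analyze the optimal action in states where a packet is stored and the age of the monitor is below $W$. A $(W,R)$ policy never enters these states, so an inequality is enough there. For the second stage, we start from the thresholds and compute multipliers from them. One pair of multipliers makes a whole unit square of thresholds optimal, and it remains only to pick a square in which a mixture meets the budgets (Theorem~\ref{th:main}).

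Several ingredients have precedents. Verification by a potential function is standard for average-cost problems \cite{puterman}. An additive form of the discounted value function, at monitor ages above the waiting threshold, appears in \cite{gong} and \cite[Theorem~5]{BU}. Li, \.Ince and Uysal \cite[Theorem~3]{LIU} use an additive relative value function in a continuous-time model with exponential service, in which service time is not charged and service cannot be paused. Lemma~\ref{lem:rates} is contained in \cite[Theorem~1]{gong}, and we reprove it. Mixing adjacent thresholds and reweighting by frame lengths both occur in the $2$-approximation of \cite[Theorem~11]{BU}, and rounding with a common uniform variable is a standard device. Our contributions are the explicit potential, valid in every state, and the explicit mixture that it certifies. The only result we quote in the proofs is the renewal-reward theorem.

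\section{System Model and Problem Formulation}
Fix a success probability $0<q\leq1$ and budgets $0<f_s,f_r\leq1$. We write $p=1-q$, $z^+=\max\{z,0\}$ and $\mathbb{N}=\{1,2,\ldots\}$, and use the conventions $0^0=1$ and $\infty+1=\infty$.

The state at the start of slot $t$ is $s(t)=(v_1(t),v_2(t))$. Here $v_1\in\mathbb{N}$ is the age of the monitor, and $v_2\in\mathbb{N}\cup\{\infty\}$ is the age of the stored packet, with $v_2=\infty$ if there is none. As in \cite{BU}, $s(1)=(1,\infty)$. In each slot, the sender decides whether to sample, $a_s\in\{0,1\}$, and whether to transmit, $a_r\in\{0,1\}$. After the sampling decision, the age of its packet is
\begin{align}
    u=\begin{cases}0,&a_s=1,\\ v_2,&a_s=0,\end{cases}
\end{align}
and $a_r=1$ is allowed only if $u<\infty$. The channel variables $Z(t)$ are i.i.d.\ Bernoulli$(q)$, and $Z(t)$ is independent of the past and of the action in slot $t$. The next state is
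\begin{align}\label{eq:dyn}
    s'=\begin{cases}(u+1,\infty),&a_rZ=1,\\ (v_1+1,u+1),&a_rZ=0.\end{cases}
\end{align}
In particular, $v_1(t)\leq t$. Let $\Pi$ be the set of all causal policies, which may be randomized and history dependent. We allow sampling without transmitting, so no reduction of the action space is needed.

For $\pi\in\Pi$, let $\Delta(\pi)$, $\nu_s(\pi)$ and $\nu_r(\pi)$ be the limsups, as $T\to\infty$, of
\begin{align}
    \frac1T\sum_{t=1}^T\mathbb{E}_\pi[v_1(t)],\qquad \frac1T\sum_{t=1}^T\mathbb{E}_\pi[a_s(t)],\qquad \frac1T\sum_{t=1}^T\mathbb{E}_\pi[a_r(t)],
\end{align}
respectively. The problem is
\begin{align}\label{eq:P}
    \Delta^*=\inf\{\Delta(\pi):\ \pi\in\Pi,\ \nu_s(\pi)\leq f_s,\ \nu_r(\pi)\leq f_r\}.
\end{align}

\section{Policy Design}
For $W\in\mathbb{N}$ and $R\in\mathbb{N}\cup\{\infty\}$, the $(W,R)$ policy idles when $v_1<W$. When $v_1\geq W$, it transmits, and it first takes a fresh sample if and only if $v_2\geq R$, which includes the case $v_2=\infty$. Let $\bar\Pi$ be the set of these policies. Once such a policy takes a sample, $v_1$ stays at least $W$ until a delivery empties the transmitter. Hence, it idles only when no packet is stored.

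For $\lambda,\mu\geq0$, the Lagrangian cost of a policy is
\begin{align}
    J_{\lambda,\mu}(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb{E}_\pi[v_1(t)+\mu a_s(t)+\lambda a_r(t)].
\end{align}
We describe the multipliers through the function
\begin{align}
    F(z)=z+q\sum_{k\geq1}(z-k)^+,\qquad z\in\mathbb{R}.
\end{align}
It is continuous and strictly increasing, and it satisfies
\begin{align}\label{eq:F}
    F(z)\geq z\ \text{ with equality for } z\leq0,\qquad F(z+1)-F(z)=1+qz^+.
\end{align}
Given real numbers $0\leq\rho\leq\theta$, we set
\begin{align}\label{eq:mult}
    \lambda=F(\theta-\rho),\qquad \mu=\sum_{k\geq0}p^k\big(F(\theta-k)-\lambda\big)^+,\qquad g=\theta+\frac1q.
\end{align}
Only the terms with $k<\rho$ contribute to $\mu$. Both multipliers are nonnegative, and
\begin{align}\label{eq:zero}
    \mu=0\ \text{ if }\rho=0,\qquad \lambda=0\ \text{ if }\rho=\theta.
\end{align}
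Our first lemma solves the Lagrangian problem for these multipliers.

\begin{lemma}\label{lem:potential}
Let $0\leq\rho\leq\theta$, and define $\lambda,\mu,g$ by (\ref{eq:mult}). Then, $J_{\lambda,\mu}(\pi)\geq g$ for every $\pi\in\Pi$. Equality holds for every $(W,R)\in\bar\Pi$ with
\begin{align}\label{eq:square}
    \theta\leq W\leq\theta+1,\qquad \rho\leq R\leq\rho+1.
\end{align}
\end{lemma}
We prove this lemma in Appendix~\ref{app:potential}.

Every pair of multipliers arises from (\ref{eq:mult}). This recovers the structural result of \cite[Theorem~2]{gong} and \cite[Corollary~1]{BU}, although our main theorem does not need it.

\begin{corollary}\label{cor:lag}
For all $\lambda,\mu\geq0$, some $(W,R)$ policy with $R\leq W$ minimizes $J_{\lambda,\mu}$ over $\Pi$.
\end{corollary}
We prove this corollary in Appendix~\ref{app:cor}.

Next, we compute the rates of a $(W,R)$ policy. For $R\in\mathbb{N}$, let
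\begin{align}
    n_R=\frac{1}{1-p^R},\qquad m_R=R(n_R-1).
\end{align}

\begin{lemma}\label{lem:rates}
If $R\leq W$, the limsups defining the two rates of the $(W,R)$ policy are limits, and
\begin{align}
    \nu_s(W,R)=\frac{n_R}{W+m_R},\qquad \nu_r(W,R)=\frac{1}{q(W+m_R)}.
\end{align}
\end{lemma}
We prove this lemma in Appendix~\ref{app:rates}.

The LP of \cite{BU} is taken over all probability distributions $\bm{x}$ on $\bar\Pi$:
\begin{align}\label{eq:LP}
    \Delta_{\mathrm{LP}}=\inf_{\bm{x}}&\quad\sum_{(W,R)\in\bar\Pi}x(W,R)\Delta(W,R)\nonumber\\
    \text{s.t.}&\quad\sum_{(W,R)\in\bar\Pi}x(W,R)\nu_s(W,R)\leq f_s,\qquad \sum_{(W,R)\in\bar\Pi}x(W,R)\nu_r(W,R)\leq f_r.
\end{align}
The \emph{mixture} of $\bm{x}$ is the policy that draws $(W,R)$ from $\bm{x}$ in slot $1$ and keeps it forever.

We now construct a solution. Let $n(y)$ and $m(y)$, $y\geq1$, be the piecewise-linear interpolations of $n_R$ and $m_R$. Define
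\begin{align}\label{eq:rw}
    \ell(y)=\max\Big\{y+m(y),\ \frac{1}{qf_r}\Big\},\qquad r=\min\{y\geq1:\ n(y)\leq f_s\ell(y)\},\qquad w=\ell(r)-m(r).
\end{align}
The minimum exists, because $n$ and $\ell$ are continuous and $K=\lceil1/f_s\rceil$ satisfies $n_K\leq f_sKn_K\leq f_s\ell(K)$. Note that $1\leq r\leq w$. Let $U$ be uniform on $[0,1)$, and set
\begin{align}\label{eq:xstar}
    (\hat W,\hat R)=\big(\lfloor w+U\rfloor,\lfloor r+U\rfloor\big),\qquad x^*(W,R)=\frac{W+m_R}{\ell(r)}\,\mathbb{P}\big((\hat W,\hat R)=(W,R)\big),
\end{align}
with $x^*(W,\infty)=0$. The following theorem contains \cite[Theorem~9]{BU}.

\begin{theorem}\label{th:main}
For all $q,f_s,f_r\in(0,1]$, $\bm{x}^*$ is an optimal solution of (\ref{eq:LP}). It is supported on at most three policies, each with $R\leq W$. The mixture of $\bm{x}^*$, and of any other finitely supported optimal solution of (\ref{eq:LP}), is optimal for (\ref{eq:P}). Moreover,
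\begin{align}\label{eq:value}
    \Delta^*=\Delta_{\mathrm{LP}}=g-\mu f_s-\lambda f_r,
\end{align}
where $\lambda,\mu,g$ are given by (\ref{eq:mult}) with $\theta=\lceil w\rceil-1$ and $\rho=\lceil r\rceil-1$.
\end{theorem}
We prove this theorem in Appendix~\ref{app:main}.

\begin{remark}
Finding $r$ takes one scan of a piecewise-linear inequality over $[1,\lceil1/f_s\rceil]$. Thus, Theorem~\ref{th:main} gives an exactly optimal policy without solving an LP, whereas the finite LP of \cite[Theorem~10]{BU} is guaranteed there to be $\epsilon$-optimal. The same formulas cover the three regimes $f_s\leq qf_r$, $qf_r<f_s<f_r$ and $f_s\geq f_r$.
\end{remark}

\section{Numerical Results}
We evaluate Theorem~\ref{th:main} exactly in two settings used in \cite{BU}. The proofs do not depend on this section.

First, let $q=0.2$, $f_s=0.45$ and $f_r=0.5$. Then, $(n_1,m_1)=(5,4)$, $(n_2,m_2)=(25/9,32/9)$, and $\ell=10$ on $[1,2]$. Solving $n(r)=4.5$ gives $r=1.225$ and $w=6.1$. Hence,
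\begin{align}
    x^*(6,1)=\frac{279}{360},\qquad x^*(6,2)=\frac{43}{360},\qquad x^*(7,2)=\frac{38}{360}.
\end{align}
Here $(\theta,\rho)=(6,1)$, so $\lambda=7$, $\mu=2$, $g=11$ and $\Delta^*=6.6$. As a check, the formula of \cite[Theorem~1]{gong}, less the constant $1/2$ due to its continuous-time convention, gives the ages $13/2$, $581/86$ and $136/19$ for these three policies. Their average under $\bm{x}^*$ is $6.6$.

Second, let $q=f_s=0.2$ and $f_r\geq1-0.8^5=0.67232$. Then, $r=w=5$, and the single policy $(5,5)$ is optimal. Here $\theta=\rho=4$, so $\lambda=0$, $\mu=10$, $g=9$ and $\Delta^*=7$, which is the value reported in \cite{BU}.

\section{Conclusion}
For the erasure channel with instantaneous feedback, we proved that a mixture of at most three $(W,R)$ policies is optimal under separate sampling and transmission budgets. One potential function gives the lower bound, and one randomized rounding attains it. Since both are explicit, so are the optimal policy and its age. The argument uses the memoryless channel and the sender's exact knowledge of the age of the monitor, and it does not address delayed feedback.

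\appendices

\section{Proof of Lemma~\ref{lem:potential}}\label{app:potential}
\begin{proof}
Define the potential $\Phi(v_1,v_2)=A(v_1)+B(v_2)$, where
\begin{align}
    A(v)=\frac{F(\theta+1-v)}{q},\qquad B(u)=\sum_{k\geq0}p^k\big(F(\theta-u-k)-\lambda\big)^+,\qquad B(\infty)=0.
\end{align}
The function $B$ is nonnegative and nonincreasing, $B(0)=\mu$, and $B(u)=0$ for $u\geq\rho$. For every state and admissible action,
\begin{align}
    v_1-g+A(v_1)&=(v_1-\theta)^++A(v_1+1),\label{eq:i1}\\
    \mu a_s+B(v_2)&=a_sB(v_2)+B(u),\label{eq:i2}\\
    B(u)-pB(u+1)&=\big(F(\theta-u)-\lambda\big)^+\qquad(u<\infty).\label{eq:i3}
\end{align}
Indeed, (\ref{eq:F}) gives $A(v_1)-A(v_1+1)=\frac1q+(\theta-v_1)^+$, which is (\ref{eq:i1}). Identity (\ref{eq:i2}) follows from $B(0)=\mu$, and (\ref{eq:i3}) isolates the first term of the sum defining $B$.

\emph{The slack of one slot.} For a state $s=(v_1,v_2)$ and an action $(a_s,a_r)$, let
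\begin{align}\label{eq:Ddef}
    D=v_1+\mu a_s+\lambda a_r-g+\Phi(s)-\mathbb{E}[\Phi(s')],
\end{align}
where the expectation is over $Z$ in (\ref{eq:dyn}). By (\ref{eq:i1}) and (\ref{eq:i2}),
\begin{align}
    D=a_sB(v_2)+(v_1-\theta)^++\lambda a_r+A(v_1+1)+B(u)-\mathbb{E}[\Phi(s')].
\end{align}
If $a_r=0$, then $\Phi(s')=A(v_1+1)+B(u+1)$, and so
\begin{align}\label{eq:D0}
    D=a_sB(v_2)+(v_1-\theta)^++\big[B(u)-B(u+1)\big].
\end{align}
If $a_r=1$, then $\mathbb{E}[\Phi(s')]=qA(u+1)+pA(v_1+1)+pB(u+1)$. Using $qA(v+1)=F(\theta-v)$ and (\ref{eq:i3}),
\begin{align}
    D&=a_sB(v_2)+\big[(v_1-\theta)^++F(\theta-v_1)\big]+\big[\lambda-F(\theta-u)+\big(F(\theta-u)-\lambda\big)^+\big]\nonumber\\
    &=a_sB(v_2)+F(\theta-v_1)^++\big(\lambda-F(\theta-u)\big)^+,\label{eq:D1}
\end{align}
where $(-z)^++F(z)=F(z)^+$ by (\ref{eq:F}). Each of the three terms in (\ref{eq:D0}) and in (\ref{eq:D1}) is nonnegative. Hence, $D\geq0$ always.

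Now consider a $(W,R)$ policy satisfying (\ref{eq:square}). It samples only when $v_2\geq R\geq\rho$, so $a_sB(v_2)=0$. When it idles, $v_1\leq W-1\leq\theta$ and $u=\infty$, so (\ref{eq:D0}) is zero. When it transmits, $v_1\geq W\geq\theta$ and $u\leq R-1\leq\rho$, so (\ref{eq:D1}) is zero. Hence, $D=0$ in every slot under this policy.

\emph{Summing over slots.} Let $D(t)$ be the slack in slot $t$ under a policy $\pi\in\Pi$. Only finitely many states are reachable in $T$ slots, so we may take expectations in (\ref{eq:Ddef}) and telescope:
\begin{align}\label{eq:tel}
    \sum_{t=1}^T\mathbb{E}_\pi[v_1(t)+\mu a_s(t)+\lambda a_r(t)]=Tg+\sum_{t=1}^T\mathbb{E}_\pi[D(t)]+\mathbb{E}_\pi[\Phi(s(T+1))]-\Phi(s(1)).
\end{align}
Since $F(z)\geq z$ and $A,B$ are nonincreasing,
\begin{align}\label{eq:bounds}
    -\frac{v_1}{q}\leq\Phi(v_1,v_2)\leq A(1)+\mu.
\end{align}
For the lower bound, we may assume $J_{\lambda,\mu}(\pi)<\infty$. Then $\mathbb{E}_\pi[v_1(t)]$ does not tend to infinity, so $\mathbb{E}_\pi[v_1(T+1)]$ is bounded along some sequence $T\to\infty$. Dividing (\ref{eq:tel}) by $T$ along this sequence, and using $D\geq0$ and the left inequality in (\ref{eq:bounds}), gives $J_{\lambda,\mu}(\pi)\geq g$. For a policy satisfying (\ref{eq:square}), $D=0$ and the right inequality in (\ref{eq:bounds}) give $J_{\lambda,\mu}(W,R)\leq g$.
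\end{proof}

\begin{remark}
The potential comes from an easier system, in which a stored packet does not age while the transmitter is idle. There, the bracket in (\ref{eq:D0}) disappears, and every state has an action with zero slack, so $-\Phi$ solves the optimality equation. Restoring the aging only adds a nonnegative term to the slack. A $(W,R)$ policy does not pay this term, because it never idles with a packet.
\end{remark}

\section{Proof of Corollary~\ref{cor:lag}}\label{app:cor}
\begin{proof}
Choose $d\geq0$ with $F(d)=\lambda$, and put $\theta=d+\rho$. The sum in (\ref{eq:mult}) is then a continuous function of $\rho\geq0$. It vanishes at $\rho=0$, and it is at least $F(d+\rho)-F(d)\geq\rho$. Thus, it takes the prescribed value $\mu$ at some $\rho$. By Lemma~\ref{lem:potential}, the policy $(\lfloor\theta\rfloor+1,\lfloor\rho\rfloor+1)$ is optimal.
\end{proof}

\section{Proof of Lemma~\ref{lem:rates}}\label{app:rates}
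\begin{proof}
The first sample is taken in slot $W$. Suppose a sample is taken in slot $t$, and let $G$ be the least $j\geq1$ with $Z(t+j-1)=1$. This packet is transmitted $\min\{G,R\}$ times. If $G>R$, it is replaced in slot $t+R$. If $G\leq R$, then $s(t+G)=(G,\infty)$ with $G\leq W$, so the next sample is taken in slot $t+W$. Hence, the cycles between samples have bounded, i.i.d.\ (length, number of transmissions) pairs, with means
\begin{align}
    W(1-p^R)+Rp^R=\frac{W+m_R}{n_R}\qquad\text{and}\qquad \sum_{j=0}^{R-1}p^j=\frac{1}{qn_R}.
\end{align}
Each cycle contains one sample. The renewal-reward theorem \cite[Theorem~3.6.1]{ross} states that, for i.i.d.\ cycles with integrable length and reward, the expected reward up to time $T$, divided by $T$, converges to the mean reward divided by the mean length. The initial wait and the last incomplete cycle are bounded, so both formulas follow.
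\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\begin{proof}
Take $\theta=\lceil w\rceil-1$ and $\rho=\lceil r\rceil-1$, so that $0\leq\rho\leq\theta$. Define $\lambda,\mu,g$ by (\ref{eq:mult}), and let $c=g-\mu f_s-\lambda f_r$.

\emph{Lower bound.} By Lemma~\ref{lem:potential} and the subadditivity of the limsup, every $\pi\in\Pi$ satisfies
\begin{align}\label{eq:lb}
    \Delta(\pi)+\mu\nu_s(\pi)+\lambda\nu_r(\pi)\geq J_{\lambda,\mu}(\pi)\geq g.
\end{align}
Applying (\ref{eq:lb}) to a feasible policy gives $\Delta^*\geq c$. Averaging it over a feasible distribution on $\bar\Pi$ gives $\Delta_{\mathrm{LP}}\geq c$.

\emph{Feasibility of $\bm{x}^*$.} As $U$ increases through $[0,1)$, each of $\hat W$ and $\hat R$ jumps at most once. Thus, $(\hat W,\hat R)$ takes at most three values. Each of them satisfies $R\leq W$ and (\ref{eq:square}). Since $\lfloor y+U\rfloor$ rounds $y$ to a neighboring integer without changing its mean,
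\begin{align}
    \mathbb{E}[\hat W]=w,\qquad \mathbb{E}[m_{\hat R}]=m(r),\qquad \mathbb{E}[n_{\hat R}]=n(r).
\end{align}
Hence, the total mass of $\bm{x}^*$ is $(w+m(r))/\ell(r)=1$. By Lemma~\ref{lem:rates} and (\ref{eq:rw}),
\begin{align}\label{eq:feas}
    \sum x^*(W,R)\nu_s(W,R)=\frac{n(r)}{\ell(r)}\leq f_s,\qquad \sum x^*(W,R)\nu_r(W,R)=\frac{1}{q\ell(r)}\leq f_r.
\end{align}

\emph{Value of $\bm{x}^*$.} If the first inequality in (\ref{eq:feas}) is strict, then $r=1$, by continuity and the minimality of $r$. In that case $\rho=0$, and $\mu=0$ by (\ref{eq:zero}). If the second is strict, then $\ell(r)=r+m(r)$, that is, $w=r$. In that case $\rho=\theta$, and $\lambda=0$ by (\ref{eq:zero}). Therefore,
\begin{align}\label{eq:cs}
    \sum x^*(W,R)\big(\mu\nu_s(W,R)+\lambda\nu_r(W,R)\big)=\mu f_s+\lambda f_r.
\end{align}
For each policy in the support of $\bm{x}^*$, we have $J_{\lambda,\mu}(W,R)=g$ by Lemma~\ref{lem:potential}, and both rates converge by Lemma~\ref{lem:rates}. Thus, $\Delta(W,R)=g-\mu\nu_s(W,R)-\lambda\nu_r(W,R)$. Averaging and using (\ref{eq:cs}) shows that $\bm{x}^*$ has objective value $c$. Hence, $\bm{x}^*$ is optimal and $\Delta_{\mathrm{LP}}=c$.

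\emph{The mixture.} Let $\bm{x}$ be any finitely supported optimal solution, such as $\bm{x}^*$, and let $\pi^*$ be its mixture. Each finite-horizon average under $\pi^*$ is the $\bm{x}$-average of those of its components. By the subadditivity of the limsup, $\pi^*$ meets both budgets and $\Delta(\pi^*)\leq c$. Thus, $c\leq\Delta^*\leq\Delta(\pi^*)\leq c$, so $\pi^*$ is optimal and (\ref{eq:value}) holds.
\end{proof}

\end{document}
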